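\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cerg}{C_{\textrm{Ergodic}}}

\title{Capacity of Fading Broadcast Channels without Channel Side Information: Multiuser Diversity from Correlation Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiuser diversity is normally obtained by telling the transmitter which user has a strong channel. We show that channel correlation can replace this information. We study an OFDM downlink with $M$ transmit antennas and $K$ single-antenna users of equal signal to noise ratio $\rho$. Each user has $L$ Rayleigh paths of equal power, with Gauss--Markov gains that no terminal knows. The path delays are known and rationally independent, and the number of subcarriers tends to infinity first. For fixed $M$ and $\rho$, we determine the sum capacity up to a term that vanishes as $K,L\to\infty$. If $L/\log K\to\infty$, it equals $M\log(1+(\rho/M)\log K)+o(1)$, which is also the sum capacity with perfect channel knowledge at all terminals. The condition on $L$ is necessary. For one antenna and any $K\geqslant2$, we prove an upper bound that holds for every correlation structure with a common marginal law and is asymptotically attained by an on--off channel. For one antenna and flat Rayleigh fading known to the receivers, Gauss--Markov users never gain over time division in sum rate, while two users whose autocorrelation magnitudes cross always do.
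\end{abstract}

\section{Introduction}

The capacity of a channel \cite{Shannon} depends on what the terminals know about it. Consider the fading channel
\begin{equation}\label{flat}
Y_i=G_iX_i+Z_i,
\end{equation}
where $G_i,Z_i\sim\CN(0,1)$, the noise is white, and the input has average power $\rho$. If the fading is ergodic and the receiver has channel side information (CSI), the capacity is
\begin{equation}\label{erg}
\Cerg=E\log(1+\rho|G|^2).
\end{equation}
All logarithms in this paper are natural.

Correlation can replace CSI at the receiver. The capacity without CSI tends to (\ref{erg}) as the coherence interval grows \cite{MH}. Yang \cite{Yang} explained this by splitting the received information into a user part and a channel part, and showing that for Gauss--Markov fading the channel part does not increase with the coherence coefficient $\alpha$. He argued that correlation in time, frequency and space is decisive for the capacity without CSI. We ask whether correlation can also replace CSI at the \emph{transmitter}.

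The question matters most in a downlink with many users. If the transmitter knows the gains of $K$ independently fading users, it can serve the best one, whose power gain is about $\log K$. This is multiuser diversity \cite{KH,VTL}. With $M$ antennas the sum capacity grows like $M\log\log K$, and partial feedback is enough to obtain that growth \cite{SH}. In contrast, suppose that the transmitter has no CSI and that the fading processes of all users have the same law. Then each user can decode every message, and the sum capacity is at most $\log(1+\rho)$ for all $K$ and $M$.

Jafar \cite{Jafar} observed that this argument fails when the users have different correlation structures, and introduced blind interference alignment. Gou, Wang and Jafar \cite{GWJ} obtained $MK/(M+K-1)$ degrees of freedom by creating such structures with reconfigurable antennas. Fadel and Nosratinia \cite{FN} obtained degrees of freedom from unequal coherence times. These results concern the coefficient of $\log\rho$ at high signal to noise ratio (SNR), in which multiuser diversity is invisible. For $M=1$ the formula of \cite{GWJ} equals one, as for time division. We know of no earlier result that obtains multiuser diversity without information on the fading realization at the transmitter.

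In this paper we show that asymptotically all of it can be obtained, with no CSI at any terminal and with fixed antennas. The channel is the usual multipath model of orthogonal frequency division multiplexing (OFDM), with $L$ Rayleigh paths per user and known, generic delays. We let the number of subcarriers tend to infinity and then let $K,L\to\infty$, with $M$ and $\rho$ fixed. Theorem 1 gives the sum capacity in this limit up to $o(1)$. Its gap to the capacity with perfect CSI vanishes if and only if $L/\log K\to\infty$. This holds even when the gains are independent from one OFDM symbol to the next, so that they cannot be predicted. The number of subcarriers used by our code is at least exponential in $K$. The theorem therefore concerns capacity and does not give a practical design.

Three further theorems treat a finite number of users. They give an achievable rate, an upper bound for arbitrary correlation, and conditions under which flat fading does or does not allow a gain.

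Several ingredients come from earlier work. We place a user's data on slots over which its own channel varies and the other channels do not; this is the alignment principle of \cite{Jafar,GWJ}. We apply it to erasure patterns of decoded packets instead of signal subspaces. Propagation delays were used for alignment in \cite{GTY}. The use of fixed beams with a threshold follows \cite{SH}, and our inner decoder is a noncoherent form of the one in \cite{Lapidoth}.

Section II gives the model. Section III states and discusses the theorems, and Section IV concludes. The longer proofs are in the appendices.

\section{Model and definition}

A transmitter with $M$ antennas serves $K$ single-antenna users over $N$ subcarriers. In OFDM symbol $t$ and on subcarrier $\nu\in\{1,\ldots,N\}$, user $k$ receives
\begin{equation}\label{model}
Y_k(t,\nu)=\bm G_k(t,\nu)^T\bm X(t,\nu)+Z_k(t,\nu),
\end{equation}
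where the noise samples are independent and identically distributed (i.i.d.) $\CN(0,1)$. For $\bm A=(\bm A_1,\ldots,\bm A_L)$ with $\bm A_\ell\in\mathbb C^M$, and for angles $\bm\omega=(\omega_1,\ldots,\omega_L)$, put
\begin{equation}
\bm G(\bm A,\bm\omega)=\frac1{\sqrt L}\sum_{\ell=1}^L\bm A_\ell e^{\ii\omega_\ell}.
\end{equation}
The channel of user $k$ is
\begin{equation}\label{paths}
\bm G_k(t,\nu)=\bm G\big(\bm A_k(t),-2\pi\nu\bm\tau_k\big),
\end{equation}
where $\bm\tau_k=(\tau_{k1},\ldots,\tau_{kL})$ contains its path delays multiplied by the subcarrier spacing. The path gains are stationary and follow
\begin{equation}\label{GM}
\bm A_{k\ell}(t)=\alpha\bm A_{k\ell}(t-1)+\sqrt{1-\alpha^2}\,\bm B_{k\ell}(t),\qquad 0\leqslant\alpha<1,
\end{equation}
with i.i.d. innovations $\bm B_{k\ell}(t)\sim\CN(0,\bm I_M)$. In each slot $(t,\nu)$ the $K$ channel vectors are thus i.i.d. $\CN(0,\bm I_M)$. The users differ only in their correlation across frequency.

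All terminals know the statistics, including the delays. We call the delays \emph{generic} if $1$ and the $KL$ numbers $\tau_{k\ell}$ are linearly independent over the rationals. Almost every choice of delays is generic.

A code occupies $n=TN$ slots and has average power at most $\rho$ per slot. It carries independent uniform messages $W_1,\ldots,W_K$ at rates $R_1,\ldots,R_K$ nats per slot. There is no feedback. The sum capacity is the supremum of $\sum_kR_k$ with error probability tending to zero as $T\to\infty$. We denote it by
\begin{itemize}
\item $C_0$ when no terminal has CSI;
\item $C_R$ when each receiver knows its own fading;
\item $C_F$ when all terminals know all the fading.
\end{itemize}
Clearly $C_0\leqslant C_R\leqslant C_F$. We use the same notation for other fading models.

Two functions appear in the results. The first is
\begin{equation}
\Phi_K(q)=\frac{Kq}{1+(K-1)q},\qquad 0\leqslant q\leqslant1,
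\end{equation}
which multiplies the odds $q/(1-q)$ by $K$. For the second, let $I_0$ be the modified Bessel function and $a$ the modulus of a $\CN(0,1)$ variable, and put
\begin{equation}\label{Theta}
\Lambda(s)=E\log I_0(sa),\qquad
x(\beta)=\inf_{s>0}\frac{\beta+\Lambda(s)}{s},\qquad
\Theta=L\,x\Big(\frac{\log K}{L}\Big)^2 .
\end{equation}
The number $\Theta$ lies between a positive constant times $\min(\log K,L)$ and $\min(\log K,L)$. Moreover,
\begin{equation}\label{limits}
\frac{\Theta}{\log K}\to1\iff\frac{L}{\log K}\to\infty,
\qquad\qquad
\frac{\Theta}{L}\to\frac\pi4\quad\textrm{if }\frac{L}{\log K}\to0 .
\end{equation}
These facts are checked at the start of Appendix II.

\section{Results and Discussions}

\noindent\textbf{Theorem 1}: Fix $M$ and $\rho>0$. There is a function $\epsilon(K,L)$, tending to zero as $\min(K,L)\to\infty$, such that the following hold for the channel (\ref{model})--(\ref{GM}) and every $\alpha\in[0,1)$.

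(1) For all delays and all $N$,
\begin{equation}
C_0\leqslant C_R\leqslant M\log\Big(1+\frac{\rho\,\Theta}{M}\Big)+\epsilon(K,L).
\end{equation}

(2) For generic delays,
\begin{equation}
\liminf_{N\to\infty}C_0\geqslant M\log\Big(1+\frac{\rho\,\Theta}{M}\Big)-\epsilon(K,L).
\end{equation}

\noindent\textbf{Proof}: See Appendix II, which uses Theorem 2 below. $\square$

\bigskip
\noindent\textbf{Corollary}: Fix $M$ and $\rho$, and let $K,L\to\infty$ with generic delays. Then
\begin{equation}
C_F-\liminf_{N\to\infty}C_0\to0\quad\textrm{if and only if}\quad \frac{L}{\log K}\to\infty .
\end{equation}
In that case both capacities equal $M\log(1+(\rho/M)\log K)+o(1)$.

\noindent\textbf{Proof}: By Theorem 1 and (\ref{limits}), it suffices to show that $C_F=M\log(1+(\rho/M)\log K)+o(1)$. This is essentially known \cite{SH}, and we include the argument. The sum capacity theorem for the Gaussian vector broadcast channel \cite{VJG,VT}, applied to the fading states, gives
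\begin{equation}\notag
C_F=\max E\log\det\Big(\bm I_M+\sum_kp_k\bm G_k\bm G_k^H\Big).
\end{equation}
The maximum is over $p_k(\bm G_1,\ldots,\bm G_K)\geqslant0$ with $\sum_kEp_k\leqslant\rho$. Let $P=\sum_kp_k$ and $g^*=\max_k\|\bm G_k\|^2$. The determinant is at most $(1+Pg^*/M)^M$, so
\begin{equation}\notag
C_F\leqslant M\log\Big(1+\frac{\rho\log K}{M}\Big)+M\,E\log^+\frac{g^*}{\log K}.
\end{equation}
The last term vanishes, because $K\,E(\|\bm G_1\|^2-(1+\delta)\log K)^+\to0$ for each $\delta>0$. Since $C_F$ does not depend on $L$, $N$ or the delays, Theorem 1 with $L=K$ gives the matching lower bound. $\square$

\bigskip
A modest number of paths, such as $L=\lceil\log^2K\rceil$, therefore makes CSI asymptotically worthless. When the paths are few, they limit the gain, and $\log K$ is replaced by $\pi L/4$.

The code behind Theorem 1 sends every packet at a rate that only an unusually strong channel can decode. Each user then receives a small fraction of the packets, and the transmitter does not know which ones. With generic delays, however, the packets can be arranged in a $K$-dimensional grid in which user $k$ receives whole slices orthogonal to axis $k$. The next lemma uses this structure. We write $[m]=\{1,\ldots,m\}$.

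\bigskip
\noindent\textbf{Lemma}: Let $1\leqslant h\leqslant m$, and take a finite field with at least $m^2$ elements. One can encode $K$ messages of $hm^K$ symbols each into packets of $m+(K-1)h$ symbols, one for each cell $\bm c\in[m]^K$, with the following property. For every $k$ and every set $\mathcal E\subset[m]$ of size $h$, the packets with $c_k\in\mathcal E$ determine message $k$. The total rate of this code is $\Phi_K(h/m)$.

\noindent\textbf{Proof}: A $k$-line is a set of $m$ cells that differ only in coordinate $k$. Split message $k$ into $m^{K-1}$ pieces of $hm$ symbols, one for each $k$-line. Encode each piece with a systematic Reed--Solomon code of length $m^2$. Give each cell of the line $h$ systematic symbols and $m-h$ parity symbols.

A cell lies on $K$ lines. Its packet consists of their $K$ systematic parts and the \emph{sum} of their $K$ parity parts. The packet length is $Kh+m-h$.

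Suppose that user $k$ has all cells with $c_k\in\mathcal E$, and consider one of them. For $j\neq k$, the $j$-line through this cell has been received in full. The user thus knows all systematic symbols of that line, and can compute and subtract its parity. It is left with $m$ code symbols of its own line. Each $k$-line contains $h$ received cells, and the resulting $hm$ code symbols determine the piece.

The rate is $Kh/(m+(K-1)h)=\Phi_K(h/m)$. $\square$

\bigskip
The smallest example can be written with bits. Take $i,j\in\{0,1\}$, and let cell $(i,j)$ carry
\begin{equation}\notag
\big(u_{ij},\;v_{ij},\;u_{1-i,j}\oplus v_{i,1-j}\big).
\end{equation}
Either row reveals all four bits $u$, and either column reveals all four bits $v$. The rate is $2/3$, although each user loses half of the packets.

To state the rate on the fading channel, define
\begin{equation}\label{sinr}
\gamma_\mu(\bm g)=\frac{|g_\mu|^2}{M/\rho+\sum_{\mu'\neq\mu}|g_{\mu'}|^2},
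\qquad
q_\sigma(\bm A)=\Pr\big(\gamma_1(\bm G(\bm A,\bm\omega))>\sigma\,\big|\,\bm A\big),
\end{equation}
where the angles $\omega_\ell$ are i.i.d. uniform and $\bm A$ has i.i.d. $\CN(0,1)$ entries.

\bigskip
\noindent\textbf{Theorem 2}: Let $K\geqslant M$ and $L\geqslant1$, and let the delays be generic. For all $\sigma>0$ and $0<q<1$,
\begin{equation}\label{ach}
\liminf_{N\to\infty}C_0\geqslant M\,\Pr\big(q_\sigma(\bm A)>q\big)\,\Phi_{\lfloor K/M\rfloor}(q)\,\log(1+\sigma).
\end{equation}

\noindent\textbf{Proof}: See Appendix I. $\square$

\bigskip
The code uses no pilots. For $M=1$, the central limit theorem applied conditionally on $\bm A$ gives $q_{\rho s}(\bm A)\to e^{-s}$ in probability as $L\to\infty$. Hence, for every fixed $K$,
\begin{equation}\label{finiteK}
\liminf_{L\to\infty}\liminf_{N\to\infty}C_0\geqslant\max_{s>0}\,\Phi_K(e^{-s})\log(1+\rho s).
\end{equation}
For $K=100$ and $\rho=1$, the choice $s=3$ gives $1.16$ nats, while $\Cerg$ is $0.60$ nats.

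The function $\Phi_K$ also appears in a converse that makes no assumption on correlation.

\bigskip
\noindent\textbf{Theorem 3}: Let $M=1$ and $K\geqslant2$. Let the users have arbitrary fading processes, independent of the messages and the noise. Suppose that every power gain has the same tail $q(s)=\Pr(|G|^2>s)$, with finite mean.

(1) The sum capacity satisfies
\begin{equation}\label{conv}
C_0\leqslant C_R\leqslant\int_0^\infty\Phi_K\big(q(s)\big)\frac{\rho}{1+\rho s}\,ds .
\end{equation}

(2) Consider the following on--off channel. A frame contains $J$ slots for each cell of $[m]^K$. Independently in each frame, user $k$ draws a uniform $h$-subset $\mathcal E_k$ of $[m]$. Its gain is $1$ on the cells with $c_k\in\mathcal E_k$ and $0$ elsewhere. As $J\to\infty$, both $C_0$ and $C_R$ tend to the bound (\ref{conv}), which equals $\Phi_K(h/m)\log(1+\rho)$.

\noindent\textbf{Proof}: See Appendix III. $\square$

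\bigskip
The proof splits the channel into SNR layers, as in Tse and Yates \cite{TY}. With a single layer, the bound is an analogue of the compound channel bound of \cite{WSK}.

The bounds (\ref{finiteK}) and (\ref{conv}) have a common interpretation. Imagine one user whose odds of exceeding any gain level are $K$ times those of a real user. Then (\ref{finiteK}) is the best outage throughput of that user, and (\ref{conv}) is its ergodic capacity. Serving the best of $K$ independent users would replace $\Phi_K(q)$ in (\ref{conv}) by $1-(1-q)^K$, which is strictly larger for $0<q<1$. So for one antenna and Rayleigh fading, the gap in the Corollary cannot close at a finite $K$.

Finally we return to the flat fading channel (\ref{flat}), to see which differences in correlation are useful. For unit complex Gaussian gains $G,G'$ with correlation coefficient $r$, put
\begin{equation}\notag
\psi(|r|)=E\log\Big(1+\frac\rho2\big(|G|^2+|G'|^2\big)\Big).
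\end{equation}

\bigskip
\noindent\textbf{Theorem 4}: Let $M=1$, and let user $k$ have the channel (\ref{flat}) with stationary circular Gaussian fading of unit variance, autocorrelation $r_k$ and spectral density $S_k$.

(1) If the autocorrelation is $\alpha^{|d|}$, then $I(\bm X;\bm Y|\bm G)$ is non-increasing in $\alpha\in[0,1]$ for every block length and every input of finite power independent of the fading. Consequently, if $r_k(d)=\alpha_k^{|d|}$ with arbitrary $\alpha_1,\ldots,\alpha_K\in[0,1)$, then $C_0\leqslant C_R=\Cerg$.

(2) Let $K=2$, and suppose that $|r_1(d)|<|r_2(d)|$ and $|r_2(d')|<|r_1(d')|$ for some lags $d,d'\geqslant1$. Then for every $\rho>0$,
\begin{equation}\notag
\Delta=\tfrac14\min\big\{\psi(|r_1(d)|)-\psi(|r_2(d)|),\;\psi(|r_2(d')|)-\psi(|r_1(d')|)\big\}
\end{equation}
is positive, $C_R\geqslant\Cerg+\Delta$, and
\begin{equation}\label{cross}
C_0\geqslant\Cerg+\Delta-3\max_k\int_{-1/2}^{1/2}\log\big(1+\rho S_k(f)\big)\,df .
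\end{equation}

(3) Let two users have Clarke fading, $r_k(d)=J_0(\varepsilon v_kd)$, with fixed speeds $v_1>v_2>0$. For every $\rho>0$ we have $C_0>\Cerg$ for all sufficiently small $\varepsilon>0$.

\noindent\textbf{Proof}: See Appendix IV. $\square$

\bigskip
Yang \cite{Yang} conjectured that $I(\bm X;\bm Y)$ is non-decreasing in $\alpha$ for every input. Part (1) concerns the other quantity, $I(\bm X;\bm Y|\bm G)$, which is monotone for every input in the opposite direction. Monotonicity for every input is the ``more capable'' order of broadcast channels \cite{ElGamal}, and it rules out a gain in sum rate. Part (2) is an explicit instance, with memory, of the principle that time division is suboptimal when that order fails; see Beigi \cite{Beigi} for memoryless channels. The one-parameter Gauss--Markov model thus hides an effect that is already present for two Clarke users.

\section{Conclusions}

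Channel correlation can replace side information at the transmitter as well as at the receiver. In a Rayleigh multipath downlink with known generic delays and unlimited subcarriers, the sum capacity without CSI approaches the sum capacity with perfect CSI, as the numbers of users and paths grow, exactly when $L/\log K\to\infty$.

Two questions remain open. One is the exact Rayleigh sum capacity for finite $K$, which for one antenna and many paths and subcarriers lies between (\ref{finiteK}) and (\ref{conv}). The other is how much of the gain survives when the number of subcarriers is only polynomial in $K$.

\section*{Appendix I}

We prove Theorem 2. Let $K'=\lfloor K/M\rfloor$. Assign $K'$ users to each antenna, and give rate zero to any remaining users. Fix $0<\sigma'<\sigma$ and $0<r<\log(1+\sigma')$.

\emph{Step 1: cells.} Divide $[0,2\pi)^L$ into $m=D^L$ equal cubes, and let $h=\lceil qm\rceil$. Put subcarrier $\nu$ in the cell $\bm c\in[m]^K$ if $-2\pi\nu\bm\tau_k$, taken modulo $2\pi$, lies in cube $c_k$ for every $k$. The delays are generic, so by Weyl's equidistribution theorem each cell contains $(1+o(1))N/m^K$ subcarriers as $N\to\infty$. We use $J$ subcarriers of each cell, where $Jm^K/N\to1$.

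Consider a user assigned to antenna $\mu$, with path gains $\bm A$ in the current OFDM symbol. Call a cube \emph{good} if $\gamma_\mu(\bm G(\bm A,\bm\omega))>\sigma$ at its center. Within a cube, the channel vector differs from its value at the center by at most
\begin{equation}\notag
\eta(\bm A)=\frac{\pi}{D\sqrt L}\sum_\ell\|\bm A_\ell\|.
\end{equation}
Let $\Omega_D$ be the event that at least $h$ cubes are good and
\begin{equation}\label{margin}
2\sqrt\rho\,\eta(\bm A)<\sqrt{\frac{\sigma}{1+\sigma}}-\sqrt{\frac{\sigma'}{1+\sigma'}} .
\end{equation}
The set of angles with $\gamma_\mu>\sigma$ is open. As $D\to\infty$, the lower limit of the fraction of good cubes is therefore at least the normalized measure of this set. Also $\eta(\bm A)\to0$. By Fatou's lemma and the symmetry between antennas,
\begin{equation}\label{fatou}
\liminf_{D\to\infty}\Pr(\Omega_D)\geqslant\Pr(q_\sigma(\bm A)>q).
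\end{equation}
Fix $D$ until the end of the proof.

\emph{Step 2: packets.} For each antenna and each cell, draw an independent codebook of $\lfloor e^{Jr}\rfloor$ vectors, uniformly on the sphere of radius $\sqrt{J\rho/M}$ in $\mathbb C^J$. Each antenna sends one codeword in each cell, so the power constraint holds. A user that receives $\bm y$ in a cell looks for a unique codeword $\bm x$ of its antenna with
\begin{equation}\label{test}
\frac{|\bm x^H\bm y|}{\|\bm x\|\,\|\bm y\|}>\sqrt{\frac{\sigma'}{1+\sigma'}},
\end{equation}
and otherwise declares an erasure.

A codeword that was not sent is independent of $\bm y$, and satisfies (\ref{test}) with probability $(1+\sigma')^{-(J-1)}$. By the union bound, with probability tending to one no such codeword passes the test in any cell.

Now suppose that $\Omega_D$ holds for user $k$ and that cube $c_k$ is good. Let $\bm g$ be the channel vector at its center. Then $\bm y=\bm y_0+\bm e$, where
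\begin{equation}\notag
\bm y_0=\sum_{\mu'}g_{\mu'}\bm x_{\mu'}+\bm z,\qquad\|\bm e\|\leqslant\eta(\bm A)\sqrt{J\rho}.
\end{equation}
By the law of large numbers, $\|\bm y_0\|^2/J$ converges in probability to a number at least $1$. Likewise, the normalized correlation of $\bm x_\mu$ with $\bm y_0$ converges to $\sqrt{\gamma_\mu(\bm g)/(1+\gamma_\mu(\bm g))}$. Replacing $\bm y_0$ by $\bm y$ changes that correlation by at most $2\|\bm e\|/\|\bm y_0\|$. By (\ref{margin}), the transmitted codeword passes the test with probability tending to one.

Thus on $\Omega_D$, with probability tending to one as $N\to\infty$, user $k$ outputs no wrong packet and obtains all packets of its antenna in at least $h$ slices $\{c_k=\textrm{constant}\}$. It can see which slices are complete without knowing $\bm A$.

\emph{Step 3: one OFDM symbol.} Fix an antenna, and fix the $K-K'$ coordinates of the users not assigned to it. The remaining coordinates form a grid $[m]^{K'}$. Apply the Lemma to each such grid, over the field with $2^b$ elements, where
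\begin{equation}\notag
b=\Big\lfloor\frac{Jr}{(m+(K'-1)h)\log2}\Big\rfloor .
\end{equation}
The field is large enough for large $N$, and each packet fits in one codeword. In each OFDM symbol, every served user is sent $hm^K$ field symbols. We view them as one letter from an alphabet of size $Q$, where
\begin{equation}\label{logQ}
\log Q=(1+o(1))\,\frac{Nr}{K'}\,\Phi_{K'}(h/m).
\end{equation}
Let $p_k$ be the probability that user $k$ decodes its letter correctly when all letters are independent and uniform. By Step 2, we can fix the codebooks so that the average of $p_k$ over the served users is at least $\Pr(\Omega_D)-o(1)$.

\emph{Step 4: many OFDM symbols.} Now fix $N$. Give each user an outer codebook with i.i.d. uniform letters and length $T$. Since $\alpha<1$, the path gains are ergodic. The fraction of correct letters at user $k$ therefore converges to $p_k$.

The user chooses the unique outer codeword that agrees with its decoded letters in at least $(p_k-\delta)T$ positions. A wrong codeword does so with probability at most $2^TQ^{-(p_k-\delta)T}$. Hence all rates below $(p_k\log Q-\log2)/N$ are achievable simultaneously.

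Sum over the $MK'$ users, and use (\ref{logQ}) and $h/m\geqslant q$. This gives
\begin{equation}\notag
\liminf_{N\to\infty}C_0\geqslant M\Pr(\Omega_D)\,\Phi_{K'}(q)\,r .
\end{equation}
Let $D\to\infty$, use (\ref{fatou}), and then let $\sigma'\to\sigma$ and $r\to\log(1+\sigma)$. $\square$

\section*{Appendix II}

We prove Theorem 1. Throughout, $\beta=(\log K)/L$, and limits are taken as $\min(K,L)\to\infty$.

\emph{Properties of $\Theta$.} The function $\log I_0$ is strictly convex and vanishes at zero. It satisfies $\log I_0(y)<y^2/4$ for $y>0$, and is asymptotic to $y^2/4$ at zero and to $y$ at infinity. So $\Lambda$ is strictly convex, $\Lambda(s)<s^2/4$ for $s>0$, and $\Lambda(s)\sim s^2/4$ at zero. Both $\Lambda(s)/s$ and $\Lambda'(s)$ increase to $Ea=\sqrt\pi/2$.

Taking $s=2\sqrt\beta$ and $s\to\infty$ in (\ref{Theta}) gives $x(\beta)<\sqrt\beta$ and $x(\beta)\leqslant\sqrt\pi/2$. For any $s_1>0$, the values $s\geqslant s_1$ contribute at least $\Lambda(s_1)/s_1$ to the infimum. Taking $s_1$ small shows that $x(\beta)\sim\sqrt\beta$ as $\beta\to0$. Taking $s_1$ large shows that $x(\beta)\to\sqrt\pi/2$ as $\beta\to\infty$. The function $x$ is also non-decreasing and concave, and hence continuous on $(0,\infty)$. This proves the statements made in Section II. In particular, $\Theta\to\infty$.

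\bigskip
(1) \emph{Upper bound.} Let $\theta=\theta(\bm A)>0$ be a function of the current path gains that is unchanged when each $\bm A_\ell$ is multiplied by its own unit complex number. In every slot, give user $k$ its path gains and the two vector observations
\begin{equation}\notag
\bm Y^\circ=\sqrt\theta\,\bm X+\bm Z^\circ,\qquad
\bm V=\sqrt{(\|\bm G_k\|^2-\theta)^+}\,\bm X+\bm Z',
\end{equation}
with independent $\CN(0,\bm I_M)$ noises. Together they are equivalent to an observation of $\bm X$ with power gain $\max(\theta,\|\bm G_k\|^2)$, from which $Y_k$ can be simulated. By Fano's inequality, with the symbols now denoting whole sequences,
\begin{equation}\notag
nR_k\leqslant I(W_k;\bm Y^\circ|\bm A_k)+I(W_k;\bm V|\bm Y^\circ,\bm A_k)+o(n).
\end{equation}

The channel from $\bm X$ to $(\bm Y^\circ,\bm A_k)$ does not involve the delays, so it is the same for all users. The messages are independent. Hence the first terms sum to at most
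\begin{equation}\notag
I(\bm X;\bm Y^\circ|\bm A_1)\leqslant nM\log(1+\rho\,E\theta/M).
\end{equation}
For the second term, subtract from $\bm V$ the multiple of $\bm Y^\circ$ that cancels $\bm X$. What remains is Gaussian noise of variance $\max(1,\|\bm G_k\|^2/\theta)$ per entry, and its entropy bounds the conditional entropy of $\bm V$. Therefore
\begin{equation}\label{cvar}
C_R\leqslant M\log\Big(1+\frac{\rho\,E\theta}{M}\Big)+MK\,E\log^+\frac{\|\bm G(\bm A,\bm\omega)\|^2}{\theta(\bm A)} .
\end{equation}
By circular symmetry of the path gains, the last expectation does not depend on $\bm\omega$. We may thus take the angles to be i.i.d. uniform.

Fix $\delta>0$. Choose $s>0$ with $(\beta+\Lambda(s))/s\leqslant(1+\delta)x(\beta)$. Choose a finite set $\mathcal V$ of unit vectors, depending only on $M$ and $\delta$, such that $\|\bm z\|\leqslant(1+\delta)\max_{\bm v\in\mathcal V}|\bm v^H\bm z|$ for all $\bm z\in\mathbb C^M$. Define $b_{\bm v}$, $u_{\bm v}>0$ and $\theta$ by
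\begin{equation}\notag
b_{\bm v}=\log K+\sum_\ell\log I_0\big(s|\bm v^H\bm A_\ell|\big)=\log I_0(su_{\bm v}),
\qquad
\theta=\frac{(1+\delta)^2}{L}\max_{\bm v}u_{\bm v}^2 .
\end{equation}

Let $S_{\bm v}=\sum_\ell\bm v^H\bm A_\ell e^{\ii\omega_\ell}$. Since $I_0(|z|)$ is the average of $\exp(\mathrm{Re}(ze^{\ii\phi}))$ over $\phi$,
\begin{equation}\label{bessel}
E\big[I_0(s|S_{\bm v}|)\,\big|\,\bm A\big]=\prod_\ell I_0\big(s|\bm v^H\bm A_\ell|\big)=\frac{e^{b_{\bm v}}}{K}.
\end{equation}
If $|S_{\bm v}|\geqslant u_{\bm v}$, convexity gives $\log I_0(s|S_{\bm v}|)\geqslant b_{\bm v}|S_{\bm v}|/u_{\bm v}$. In all cases, then,
\begin{equation}\notag
\log^+\frac{|S_{\bm v}|}{u_{\bm v}}\leqslant\frac{\big(\log I_0(s|S_{\bm v}|)-b_{\bm v}\big)^+}{b_{\bm v}}\leqslant\frac{I_0(s|S_{\bm v}|)\,e^{-b_{\bm v}}}{\log K}.
\end{equation}
Also $\log^+(\|\bm G\|^2/\theta)\leqslant2\sum_{\bm v}\log^+(|S_{\bm v}|/u_{\bm v})$. By (\ref{bessel}), the second term of (\ref{cvar}) is at most $2M|\mathcal V|/\log K$, which tends to zero.

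It remains to bound $E\theta$. The mean of $b_{\bm v}$ is $\bar b=L(\beta+\Lambda(s))$. The function $\log I_0(y)$ is within constant factors of $\min(y,y^2)$. Hence $E\log^2I_0(sa)=O(\Lambda(s)^2)$ uniformly in $s$, and $\mathrm{Var}(b_{\bm v})=O(\bar b^2/L)$. It follows that $E\max_{\bm v}b_{\bm v}^2\leqslant(1+o(1))\bar b^2$. Since $b_{\bm v}\geqslant\log K$, we have $su_{\bm v}\leqslant(1+\delta)b_{\bm v}$ for large $K$. Thus
\begin{equation}\notag
E\theta\leqslant(1+o(1))(1+\delta)^4\frac{\bar b^2}{Ls^2}\leqslant(1+o(1))(1+\delta)^6\,\Theta .
\end{equation}
Insert this in (\ref{cvar}). As $\delta$ is arbitrary, part (1) follows.

\bigskip
(2) \emph{Lower bound.} Fix $0<\delta<1/4$. Constants in this part may depend on $\delta$ and $M$. Put
\begin{equation}\notag
\sigma=\frac{(1-2\delta)^2\,\Theta}{M/\rho+\delta},\qquad q=K^{-1+\delta/4}.
\end{equation}
We will show that, for some $\kappa>0$,
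\begin{equation}\label{goal}
\Pr\big(q_\sigma(\bm A)>q\big)\geqslant1-O(\Theta^{-\kappa}).
\end{equation}
This suffices. Indeed, $1-\Phi_{\lfloor K/M\rfloor}(q)=O(K^{-\delta/4})$ and $\Theta\leqslant\log K$. So Theorem 2 gives the rate $M\log(1+\sigma)-o(1)$, and $\delta$ is arbitrary.

The function $q_\sigma$ is unchanged by phase rotations of the paths. We may therefore take $\bm A_\ell=(a_\ell,\bm b_\ell)$, where $a_\ell\geqslant0$ is distributed as $a$, and $\bm b_\ell\sim\CN(0,\bm I_{M-1})$ is independent of it. Write $\bm G(\bm A,\bm\omega)=(G_1,\bm U)$ accordingly.

\emph{A change of measure.} Let $H(s)=s\Lambda'(s)-\Lambda(s)$. It is continuous and strictly increasing, and $H(s)\sim s^2/4$ at zero. Choose $s_0$ with $\Lambda'(s_0)\geqslant(1-\delta)\sqrt\pi/2$. Let $s$ be the largest number in $(0,s_0]$ with $H(s)\leqslant(1-\delta)\beta$. Then
\begin{equation}\label{slope}
\Lambda'(s)\geqslant(1-\delta)x(\beta).
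\end{equation}
This is clear if $s=s_0$. Otherwise $H(s)=(1-\delta)\beta$, and it follows from $\Lambda'(s)=(H(s)+\Lambda(s))/s$.

Given $\bm A$, let $Q_{\bm A}$ be the law of $\bm\omega$ with density $e^\xi$ relative to the uniform law, where
\begin{equation}\notag
\xi=\sum_\ell\big(sa_\ell\cos\omega_\ell-\log I_0(sa_\ell)\big).
\end{equation}
Draw $\bm A$ from its own law and then $\bm\omega$ from $Q_{\bm A}$. The pairs $(a_\ell,\omega_\ell)$ are then i.i.d., with $E[a_\ell\cos\omega_\ell]=\Lambda'(s)$.

By (\ref{slope}), $\mathrm{Re}\,G_1$ has mean at least $(1-\delta)\sqrt\Theta$, and its variance is at most $1$. The variable $\xi$ has mean $LH(s)\leqslant(1-\delta)\log K$. Its summands are bounded in modulus by $2sa_\ell$, so its variance is at most $4Ls^2=O(LH(s))=O(\log K)$. Let
\begin{equation}\notag
\mathcal F=\big\{\mathrm{Re}\,G_1>(1-2\delta)\sqrt\Theta,\;\;\xi\leqslant(1-\delta/2)\log K\big\}.
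\end{equation}
Chebyshev's inequality gives $E\,Q_{\bm A}(\mathcal F^c)=O(1/\Theta)$. By Markov's inequality,
\begin{equation}\label{F}
Q_{\bm A}(\mathcal F^c)\leqslant\Theta^{-1/2}
\end{equation}
outside a set of $\bm A$ of probability $O(\Theta^{-1/2})$.

\emph{The other antennas.} We claim that, for some $\kappa,\kappa_1>0$,
\begin{equation}\label{U}
Q_{\bm A}\big(\|\bm U\|^2\leqslant\delta\big)\geqslant\kappa_1\Theta^{-1/4}
\end{equation}
outside a set of $\bm A$ of probability $O(\Theta^{-\kappa})$. For $M=1$ there is nothing to prove.

For $M\geqslant2$, view $\bm U=L^{-1/2}\sum_\ell\bm b_\ell e^{\ii\omega_\ell}$ as a real vector of dimension $d=2M-2$. Under $Q_{\bm A}$ its summands are independent. Let $\bar{\bm U}$ and $\bm\Sigma$ be its mean and covariance, and let $z_\ell$ be the mean of $e^{\ii\omega_\ell}$. The number $z_\ell$ depends only on $sa_\ell$, and $|z_\ell|<1$. By continuity, $v=1-E|z_\ell|^2$ is at least some $v_0>0$ for all $s\in[0,s_0]$.

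The matrix $\bm\Sigma$ is an average of $L$ i.i.d. matrices with mean $(v/2)\bm I$ and norms at most $\|\bm b_\ell\|^2$. By Chebyshev's inequality, outside a set of probability $O(1/L)$,
\begin{equation}\notag
\frac{v_0}{4}\bm I\preceq\bm\Sigma\preceq\bm I,\qquad\frac1L\sum_\ell\|\bm b_\ell\|^3\leqslant E\|\bm b_1\|^3+1 .
\end{equation}
Given the $a_\ell$, the vector $\bar{\bm U}=L^{-1/2}\sum_\ell\bm b_\ell z_\ell$ has i.i.d. centered complex Gaussian entries of variance at most $1$. So $\|\bar{\bm U}\|^2\leqslant(v_0/16)\log\Theta$ outside a set of probability $O(\Theta^{-v_0/32})$.

For the remaining $\bm A$, the Gaussian law with mean $\bar{\bm U}$ and covariance $\bm\Sigma$ gives the ball $\|\bm u\|^2\leqslant\delta$ probability at least a constant times
\begin{equation}\notag
\exp(-4\|\bar{\bm U}\|^2/v_0)\geqslant\Theta^{-1/4}.
\end{equation}
We now use the multivariate Berry--Esseen theorem \cite{Bentkus}. It states that if independent centered vectors $\bm\zeta_\ell\in\mathbb R^d$ have total covariance $\bm\Sigma$, then the probabilities of a convex set under their sum and under $\mathcal N(0,\bm\Sigma)$ differ by at most an absolute constant times $d^{1/4}\sum_\ell E\|\bm\Sigma^{-1/2}\bm\zeta_\ell\|^3$. Here this error is $O(L^{-1/2})=O(\Theta^{-1/2})$, which proves (\ref{U}).

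\emph{Return to uniform angles.} On $\mathcal F\cap\{\|\bm U\|^2\leqslant\delta\}$ we have $\gamma_1>\sigma$ and $e^{-\xi}\geqslant K^{-1+\delta/2}$. When (\ref{F}) and (\ref{U}) hold,
\begin{equation}\notag
q_\sigma(\bm A)\geqslant K^{-1+\delta/2}\big(\kappa_1\Theta^{-1/4}-\Theta^{-1/2}\big).
\end{equation}
Since $\Theta\to\infty$ and $\Theta\leqslant\log K$, this eventually exceeds $q$. That proves (\ref{goal}). None of the error terms in either part depends on $\alpha$ or on the delays. $\square$

\section*{Appendix III}

We prove Theorem 3.

Let $\bm X\in\mathbb C^n$ have powers $\rho_i=E|X_i|^2<\infty$. For $\bm g\in[0,\infty)^n$, let $\bm Y_{\bm g}$ have entries $\sqrt{g_i}X_i+Z_i$, and put $f(\bm g)=I(\bm X;\bm Y_{\bm g})$. The relation between mutual information and mean square error \cite{GSV}, applied conditionally on the other outputs, gives
\begin{equation}\notag
\partial_if(\bm g)=E\big|X_i-E[X_i|\bm Y_{\bm g}]\big|^2 .
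\end{equation}
A better observation cannot increase this error, and the linear estimator bounds it. Hence
\begin{equation}\label{mmse}
\partial_if\textrm{ is non-increasing in every coordinate,}\qquad0\leqslant\partial_if(\bm g)\leqslant\frac{\rho_i}{1+\rho_ig_i}.
\end{equation}

(1) Take a reliable code, and put $f_k(\bm g)=I(\bm X;\bm Y_{\bm g}|W_k)$. The monotonicity in (\ref{mmse}) also holds for $f_k$, and $I(W_k;\bm Y_{\bm g})=f(\bm g)-f_k(\bm g)$. Let $\bm1$ be the all-ones vector, and write
\begin{equation}\notag
F(s)=f(s\bm1),\qquad F_k(s)=f_k(s\bm1),\qquad\Gamma(s)=\sum_kF_k(s).
\end{equation}
The messages are independent, so $\sum_k(F-F_k)\leqslant F$. This means $F\leqslant\Gamma/(K-1)$, and therefore
\begin{equation}\label{indep}
\sum_k(F-F_k)\leqslant\frac{\Gamma}{K-1}.
\end{equation}

Fix $\theta\geqslant0$. Let $\bm g$ be the random vector of power gains of user $k$. Raising every gain below $\theta$ to $\theta$ can only help this user. By Fano's inequality,
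\begin{equation}\notag
nR_k\leqslant Ef(\bm g\vee\theta)-Ef_k(\bm g\vee\theta)+o(n),
\end{equation}
where $o(n)$ does not depend on $\theta$, and $\vee,\wedge$ denote entrywise maximum and minimum.

Integration along the path $s\mapsto(\bm g\vee\theta)\wedge s$ gives
\begin{equation}\notag
f(\bm g\vee\theta)=F(\theta)+\int_\theta^\infty\sum_i1\{g_i>s\}\,\partial_if\big((\bm g\vee\theta)\wedge s\big)\,ds,
\end{equation}
and the same formula holds for $f_k$. When $g_i>s$, coordinate $i$ of the argument equals $s$ and no coordinate exceeds $s$. By (\ref{mmse}), the derivative of $f$ there is at most $\rho_i/(1+\rho_is)$, and that of $f_k$ is at least $\partial_if_k(s\bm1)$. Take expectations and use concavity in $\rho_i$:
\begin{align}
Ef(\bm g\vee\theta)&\leqslant F(\theta)+n\int_\theta^\infty q(s)\frac{\rho}{1+\rho s}\,ds,\notag\\
Ef_k(\bm g\vee\theta)&\geqslant F_k(\theta)+\int_\theta^\infty q(s)F_k'(s)\,ds.\notag
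\end{align}
Summing over $k$ and using (\ref{indep}), we obtain
\begin{equation}\label{thetabound}
n\sum_kR_k\leqslant\frac{\Gamma(\theta)}{K-1}-\int_\theta^\infty q\,\Gamma'\,ds+nK\int_\theta^\infty q(s)\frac{\rho}{1+\rho s}\,ds+o(n).
\end{equation}

Now average (\ref{thetabound}) over a random $\theta\geqslant0$ with distribution function
\begin{equation}\notag
w(s)=\frac{1}{1+(K-1)q(s)} .
\end{equation}
The function $\Gamma$ is bounded and non-decreasing, with $\Gamma(0)=0$. Since $1-w=(K-1)wq$,
\begin{equation}\notag
\frac{E\,\Gamma(\theta)}{K-1}=\frac{1}{K-1}\int_0^\infty(1-w)\Gamma'\,ds=\int_0^\infty wq\,\Gamma'\,ds=E\int_\theta^\infty q\,\Gamma'\,ds .
\end{equation}
The first two terms of (\ref{thetabound}) cancel. As $Kwq=\Phi_K(q)$, what is left is (\ref{conv}).

(2) Here $q(s)=h/m$ for $s<1$ and $q(s)=0$ otherwise, which gives the stated value of the bound. For achievability, use Steps 2--4 of Appendix I with $M=1$ and any $\sigma<\rho$, with frames in place of OFDM symbols. The gain is constant on each cell, and every user always has $h$ good slices. The sum rate tends to $\Phi_K(h/m)\,r$ for any $r<\log(1+\rho)$. $\square$

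\section*{Appendix IV}

We prove Theorem 4.

(1) With $f$ as in Appendix III, $I(\bm X;\bm Y|\bm G)=Ef(|G_1|^2,\ldots,|G_n|^2)$. By (\ref{mmse}), $f$ is Lipschitz. Averaging its translates against a smooth kernel supported in a small positive cube approximates it uniformly. We may thus assume that $f$ has bounded first and second derivatives, with $\partial_i\partial_jf\leqslant0$.

For a centered real Gaussian vector with covariance $\bm\Sigma(\alpha)$, Price's formula \cite{Price} states that $\frac{d}{d\alpha}E\phi=\frac12\sum_{i,j}\Sigma_{ij}'E\,\partial_i\partial_j\phi$. Applied to the real and imaginary parts of the gains, it gives, for $0<\alpha<1$,
\begin{equation}\label{price}
\frac{d}{d\alpha}Ef=2\sum_{i<j}(j-i)\,\alpha^{j-i-1}\,E\big[\mathrm{Re}(G_iG_j^*)\,\partial_i\partial_jf\big].
\end{equation}
Condition on all the moduli. The phase increments $\phi_i=\arg G_{i+1}-\arg G_i$ are then independent, with densities proportional to
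\begin{equation}\notag
\exp\Big(\frac{2\alpha|G_i||G_{i+1}|}{1-\alpha^2}\cos\phi_i\Big).
\end{equation}
Each $e^{\ii\phi_i}$ has a positive real conditional mean. So $\mathrm{Re}(G_iG_j^*)$ has a positive conditional mean, while $\partial_i\partial_jf$ depends only on the moduli. Hence (\ref{price}) is non-positive. The endpoints follow by continuity.

Order the users so that $\alpha_1\leqslant\cdots\leqslant\alpha_K$, and write $W^k=(W_1,\ldots,W_k)$. By Fano's inequality,
\begin{equation}\notag
nR_k\leqslant I(\bm X;\bm Y_k|\bm G_k,W^{k-1})-I(\bm X;\bm Y_k|\bm G_k,W^k)+o(n).
\end{equation}
The monotonicity, applied to the input law given $W^k$, yields $I(\bm X;\bm Y_k|\bm G_k,W^k)\geqslant I(\bm X;\bm Y_{k+1}|\bm G_{k+1},W^k)$. The sum over $k$ is therefore at most $I(\bm X;\bm Y_1|\bm G_1)+o(n)\leqslant n\Cerg+o(n)$. With receiver CSI, serving one user achieves $\Cerg$.

(2) Apply (\ref{price}) to $f=\log(1+\rho(g_1+g_2)/2)$, whose mixed derivative is negative. This shows that $\psi$ is strictly decreasing, so $\Delta>0$.

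Let $n$ be a multiple of $4dd'$. Divide the first half of a block of $n$ slots into pairs at lag $d$, assigned to user 1. Divide the second half into pairs at lag $d'$, assigned to user 2. On each pair send
\begin{equation}\notag
\Big(\frac{V+U}{\sqrt2},\;\frac{V-U}{\sqrt2}\Big),
\end{equation}
where all the variables $U$ and $V$ are i.i.d. $\CN(0,\rho)$. The vector $\bm U$ of all the $U$'s carries a message that both users decode and that we count once. The vector $\bm V_k$ of the $V$'s on the pairs of user $k$ carries a further message for that user.

Use codebooks that are i.i.d. over blocks, and decode successively by thresholding the sum of the per-block information densities. The fading has a spectral density and is therefore mixing. The ergodic theorem applies to the transmitted codewords, and Markov's inequality to the others. Thus the sum rate per block
\begin{equation}\label{three}
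\min_kI(\bm U;\bm Y_k|\bm G_k)+I(\bm V_1;\bm Y_1|\bm U,\bm G_1)+I(\bm V_2;\bm Y_2|\bm U,\bm G_2)
\end{equation}
is achievable with receiver CSI. The same expression without the conditioning on $\bm G_k$ is achievable without CSI.

Given the gains, different pairs are independent. On a pair where the gains have correlation $r$, the variable $V$ carries $\psi(|r|)$ nats given $U$. By the chain rule, $U$ carries $2\Cerg-\psi(|r|)$ nats. So (\ref{three}) equals
\begin{equation}\notag
\frac n4\Big(4\Cerg-\max_k\big[\psi(|r_k(d)|)+\psi(|r_k(d')|)\big]+\psi(|r_1(d)|)+\psi(|r_2(d')|)\Big)=n(\Cerg+\Delta).
\end{equation}

Removing $\bm G_k$ lowers each of the three terms in (\ref{three}) by at most the channel information $I(\bm G_k;\bm X,\bm Y_k)$. Let $\bm R_k$ be the covariance matrix of $\bm G_k$. The determinant formula for this quantity (cf.\ \cite[Theorem 2]{Yang}) and Jensen's inequality give
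\begin{equation}\notag
I(\bm G_k;\bm X,\bm Y_k)=E\log\det\big(\bm I+\mathrm{diag}(|X_i|^2)\bm R_k\big)\leqslant\log\det(\bm I+\rho\bm R_k).
\end{equation}
By Szeg\H{o}'s theorem, the right side divided by $n$ tends to $\int\log(1+\rho S_k)\,df$. This proves (\ref{cross}).

(3) At the first positive zero $t$ of $J_0(v_1t)$ we have $J_0(v_2t)\neq0$. We claim that there is also $t'>0$ with $J_0(v_2t')=0\neq J_0(v_1t')$.

Suppose not, and put $\lambda=v_1/v_2>1$. Then the positive zeros $j_p$ of $J_0$ satisfy $\lambda j_p=j_{m(p)}$ for some integers $m(p)$. McMahon's expansion \cite[9.5.12]{AS} reads
\begin{equation}\notag
j_p=y_p+\frac1{8y_p}+O(p^{-3}),\qquad y_p=(p-\tfrac14)\pi .
\end{equation}
It gives $\lambda y_p-y_{m(p)}\to0$. Taking differences in $p$ shows that $\lambda$ is an integer, and then $\lambda y_p=y_{m(p)}$ for large $p$. The second term of the expansion now forces $\lambda=1/\lambda$, a contradiction.

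Take $d=\lfloor t/\varepsilon\rfloor$ and $d'=\lfloor t'/\varepsilon\rfloor$. As $\varepsilon\to0$, the number $\Delta$ tends to a positive limit. The spectrum $S_k$ has integral one and is supported on a set of measure $\mu_k=\varepsilon v_k/\pi$. By Jensen's inequality, the integral in (\ref{cross}) is at most $\mu_k\log(1+\rho/\mu_k)$, which tends to zero. $\square$

\end{document}
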